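# When a Shared Server Meets Atypical Clients: Lower Bounds for Strongly Convex MiniBatch SplitFed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

MiniBatch-SFL (Huang, Tian and Tang, 2023) trains the client-side part of a split model as in FedAvg and the server-side part as in MiniBatch SGD. Its analysis suggests that non-IID data leave the server-side part unharmed. We show that this part can be harmed far more than the whole FedAvg model.

We consider $N\ge2$ equally weighted clients with $\mu$-strongly convex, $S$-smooth losses, $\kappa=S/\mu\ge19$, learning rates at most $1/S$, and any number of local steps. For every profile of per-client gradient divergences and every $T\le\kappa$, we determine the worst-case squared parameter error after $T$ optimally tuned rounds, up to universal constants. It is $\Delta_\kappa^2/(\mu^2T)$ for MiniBatch-SFL, even on the server side alone, and $\Delta_T^2/(\mu^2T)$ for FedAvg. Here $\Delta_k$ grows with $k$ from the mean of the profile to its root mean square.

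With one atypical client, MiniBatch-SFL can need $\Omega(\min\{\kappa,N\})$ rounds to reach an error that FedAvg guarantees in one round, whatever the cut layer and the schedule. The same mechanism acts on IID data. With equal client and server rates, the worst-case generalization gap exceeds that of FedAvg and MiniBatch SGD by a factor $\Theta(\sqrt{\min\{\kappa,N\}})$.

## I. Introduction

In federated learning (FL), clients train copies of a model and periodically average them, as in FedAvg [2]. SplitFed learning (SFL) [3] cuts the model in two and moves the later layers to a main server. In MiniBatch-SFL [1], that server keeps one copy of its layers and updates it at every step with the clients' averaged gradient. Two beliefs motivate this design.

**Belief 1: the server side is immune to heterogeneity.** The server sees all clients at every step. Proposition 1 of [1] accordingly bounds its error with no heterogeneity term.

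**Belief 2: sharing layers can only help.** MiniBatch SGD synchronizes every layer at every step, whereas FedAvg synchronizes none within a round. An algorithm between the two should be at least as good as FedAvg.

Both beliefs fail, for one reason. A client that drifts in a direction of low curvature can develop a server-side gradient about $\sqrt\kappa$ times larger than the gradient that caused the drift. In FedAvg, the client's own copy of the later layers yields, and this gradient disappears. In MiniBatch-SFL, the other clients hold the shared copy in place, so the large gradient keeps acting throughout the round.

Huang et al. leave open whether their bound can be tightened and how it compares with those of other algorithms. We study three questions.

- **Q1.** What error can a tuned MiniBatch-SFL guarantee after $T$ rounds, and is the server side exempt from heterogeneity?
- **Q2.** Can a good cut layer or good learning rates make it as accurate as FedAvg?
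- **Q3.** Is the shared server harmless when the data are IID?

Our contributions concern smooth, strongly convex losses, equal client weights, and learning rates at most $1/S$.

- For $\kappa\ge19$ and $T\le\kappa$, we prove matching upper and lower bounds for MiniBatch-SFL and FedAvg under every divergence profile (Theorem 1). The MiniBatch-SFL lower bound holds on the server side, although all clients in the construction have the same server-side gradient function.
- With one atypical client, we construct an instance on which every cut and every schedule needs $\Omega(\min\{\kappa,N\})$ rounds. FedAvg attains the target parameter error in one round and the target loss in $O(\log\kappa)$ rounds (Corollary 1).
- For IID data and equal client and server rates, we determine the worst-case generalization gap up to constants. We also give an example with long rounds and $\kappa\ge N+2$ in which FedAvg and MiniBatch SGD coincide, while MiniBatch-SFL loses the entire $1/N$ factor in excess risk (Theorem 2).

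Section II reviews related work and Section III states the algorithms. Sections IV and V give the results. Longer proofs follow the references.

## II. Related Work

Han et al. [4] prove upper bounds for SFL-V1 and SFL-V2 of the same order as those for FL, and leave tighter bounds open. Lin et al. [5] analyze a server-side model synchronized at every step. Their nonconvex upper bound improves as layers move to the server. Dachille et al. [6] show that SFL-V1 does not depend on the cut.

The closest work on the mechanism is by Liang et al. [7]. They observe that in SFL-V2 a perturbation can pass through the server before averaging. For short rounds, their upper bound on squared stability gives the client side weight $1/N$ in general and $1/N^2$ under weak coupling. The $\sqrt N$ bound in our Lemma 1 is the analogue of their weighted-norm argument. For MiniBatch-SFL, we prove that such a loss really occurs, find its size with no limit on round length, and show that tuning cannot remove its effect on optimization.

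Lower bounds for FedAvg [8]–[10] summarize gradient heterogeneity by one number, usually a root mean square. Patel et al. [10] also prove a $T^{-1/2}$ upper bound for convex losses, a counterpart of our FedAvg upper bound for equal divergences. Charles and Konečný [11] show that local steps trade bias for conditioning, and Wang [12] finds the exact trade-off for quadratics under a root-mean-square budget. Theorem 1 explains why such a budget hides our separation: the two algorithms have the same worst case under it.

We use several existing ideas. Piecewise-quadratic hard instances appear in [9], [13]. Our lifted objective is that of partial personalization [14]. The quantity $\Delta_k$ is a Peetre $K$-functional, and estimating it by grouping coordinates is classical (compare [15]). The passage from stability to generalization follows [16], [17], and Lei et al. [18] establish linear speedup in generalization for minibatch and local SGD.

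## III. The Algorithms

### A. Preliminaries

There are $N\ge2$ clients with losses $f_n$. The goal is to minimize $F=\frac1N\sum_nf_n$, whose minimizer is $w^*$. The cut layer splits a model into $w=[w_c;w_s]$. We write $w^t$ for the global model after round $t$.

### B. Algorithm Description

A round of MiniBatch-SFL starts with every client holding the global client-side model. Each step performs the simultaneous updates

$$
w_{c,n}\leftarrow w_{c,n}-\eta_c\nabla_cf_n(w_{c,n},w_s),\qquad
w_s\leftarrow w_s-\frac{\eta_s}{N}\sum_n\nabla_sf_n(w_{c,n},w_s).
$$

The round ends by averaging the $w_{c,n}$. In FedAvg, each client updates its own copy of the whole model with one rate $\eta$, and the copies are averaged at the end of the round. MiniBatch SGD is FedAvg with averaging after every step.

A *schedule* specifies the number of steps in each round and the rates in each step. All rates lie in $[0,1/S]$ and are otherwise arbitrary. The rates are *common* if $\eta_c=\eta_s$ at every step. The *length* of a round is then the sum of its rates. Gradients are exact unless stated otherwise.

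It is convenient to lift both algorithms to tuples $W=(w_1,\dots,w_N)$, with

$$
\langle W,W'\rangle=\frac1N\sum_n\langle w_n,w_n'\rangle,\qquad \Phi(W)=\frac1N\sum_nf_n(w_n).
$$

For MiniBatch-SFL, let $V$ be the subspace on which the server-side parts agree. For FedAvg, let $V$ be the whole space. Let $\Pi$ be the orthogonal projection onto $V$. A step with common rate $\eta$ is $W\leftarrow W-\eta\Pi\nabla\Phi(W)$, which is gradient descent on $\Phi$ restricted to $V$.

## IV. Convergence Analysis

### A. Assumptions

**Assumption 1 (Curvature).** Each $f_n$ is $\mu$-strongly convex and $S$-smooth, with $\kappa=S/\mu>1$.

**Assumption 2 (Divergence profile).** For a vector $\delta\in[0,\infty)^N$ and all $n,m,w$,
$$\|\nabla f_n(w)-\nabla f_m(w)\|\le\delta_n+\delta_m.$$

Assumption 2 follows from $\|\nabla f_n-\nabla F\|\le\delta_n$, the client-specific form of the assumption in [1]. Conversely, it implies

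$$\|\nabla f_n(w)-\nabla F(w)\|\le\delta_n+\operatorname{mean}(\delta).\tag{1}$$

We omit the global gradient bound assumed in [1], since no strongly convex function on the whole space satisfies it.

Write $\operatorname{rms}(b)=(\frac1N\sum_nb_n^2)^{1/2}$. For real $k\ge1$, define

$$\Delta_k=\min\big\{\sqrt k\,\operatorname{mean}(a)+\operatorname{rms}(b)\;:\;\delta=a+b,\ a,b\ge0\big\}.$$

Then $\Delta_1=\operatorname{mean}(\delta)$, and $\Delta_k=\operatorname{rms}(\delta)$ for $k\ge N$. The quantity $\Delta_k$ is nondecreasing in $k$, and $\Delta_k^2/k$ is nonincreasing. If a fraction $\rho$ of the clients have divergence $\delta_0$ and the rest have divergence $0$, Cauchy–Schwarz gives

$$\Delta_k^2=\delta_0^2\min\{k\rho^2,\rho\}.\tag{2}$$

Dividing the losses and $\delta$ by $\mu$, and multiplying the rates by $\mu$, leaves all iterates unchanged. **In all lemmas, propositions and proofs we therefore take $\mu=1$ and $S=\kappa$.**

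### B. Theoretical Performance Bounds

We first bound how far one client can move the global model.

**Lemma 1 (Influence).** *Run one round twice with the same common rates $\eta_1,\dots,\eta_K$, from global models $w$ and $w'$. The losses may change between steps, provided that they satisfy Assumption 1 and are the same in both runs. In step $i$ of the second run, add a possibly random vector $e_n^i$ to client $n$'s gradient, where $\frac1N\sum_n\mathbb E\|e_n^i\|\le\varepsilon$. Let $s=\sum_i\eta_i$ and $\pi=\prod_i(1-\eta_i)$. Then the outputs satisfy*

$$\mathbb E\|w_+-w_+'\|\le\pi\,\mathbb E\|w-w'\|+(1-\pi)A\varepsilon,$$

*where $A=1$ for FedAvg and $A=\min\{\sqrt N,\sqrt{2+\kappa\min\{s,1\}/2}\}$ for MiniBatch-SFL.*

*Proof.* Under Assumption 1, any gradient difference can be written as $\nabla f(w)-\nabla f(w')=H(w-w')$ with $H$ symmetric and $I\preceq H\preceq\kappa I$. Indeed, $\nabla f-\frac{\kappa+1}2\mathrm{id}$ is $\frac{\kappa-1}2$-Lipschitz, so $H-\frac{\kappa+1}2I$ can be taken to be a scaled reflection.

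The difference of the lifted runs therefore obeys
$$Z^i=M_iZ^{i-1}+\eta_i\Pi e^i,\qquad M_i=\Pi(I-\eta_iH^i)|_V,$$
where $H^i$ is block diagonal over clients. Each $M_i$ is self-adjoint with norm at most $1-\eta_i$.

Put $\pi_i=\prod_{l>i}(1-\eta_l)$ and $\sigma_i=\sum_{l>i}\eta_l$. For a unit vector $v$, define $Y^K=(v,\dots,v)$ and $Y^{i-1}=M_iY^i$. Then $\|Y^i\|\le\pi_i$, and

$$\langle v,w_+-w_+'\rangle=\langle Y^0,Z^0\rangle+\sum_i\eta_i\langle Y^i,e^i\rangle.\tag{3}$$

It remains to bound each component $Y_n^i$. For FedAvg, $M_i$ acts on each component separately, so $\|Y_n^i\|\le\pi_i$.

For MiniBatch-SFL, write $Y_n^i=(x,y)$. The bound $\|Y^i\|\le\pi_i$ gives $\|Y_n^i\|\le\sqrt N\pi_i$. It also gives $\|y\|\le\pi_i$, because all components share $y$. Let
$$\gamma=(\gamma_c,\gamma_s)=(H_n^i-I)(x,y),\qquad \eta'=\frac{\eta_i}{1-\eta_i},\qquad \kappa'=\kappa-1.$$
The client-side part of $Y_n^{i-1}$ is $(1-\eta_i)(x-\eta'\gamma_c)$. We have $\langle(x,y),\gamma\rangle\ge\|\gamma\|^2/\kappa'$ and $\eta'\kappa'\le\eta_i\kappa\le1$. Hence

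$$
\begin{aligned}
\|x-\eta'\gamma_c\|^2&=\|x\|^2-2\eta'\langle(x,y),\gamma\rangle+2\eta'\langle y,\gamma_s\rangle+\eta'^2\|\gamma_c\|^2\\
&\le\|x\|^2-\tfrac{2\eta'}{\kappa'}\|\gamma_s\|^2+2\eta'\|y\|\|\gamma_s\|\\
&\le\|x\|^2+\tfrac{\eta_i\kappa}2\|y\|^2.
\end{aligned}
$$

Backward induction gives $\|x\|^2\le\pi_i^2(1+\kappa\sigma_i/2)$. Thus $\|Y_n^i\|\le\pi_i\min\{\sqrt N,\sqrt{2+\kappa\sigma_i/2}\}$.

Insert these bounds in (3), maximize over $v$, and take expectations. The weights $\eta_i\pi_i=\pi_i-\pi_{i-1}$ sum to $1-\pi$. The weighted mean of the $\sigma_i$ is at most $s$. It is also at most $1$, because $\sigma_i\le\ln(1/\pi_i)$ gives
$$\sum_i\eta_i\pi_i\sigma_i\le\int_\pi^1\ln(1/p)\,dp\le1-\pi.$$
Jensen's inequality finishes the proof. ∎

The next proposition shows that no schedule avoids this amplification. Let $\nu=(\kappa-1)/6$.

**Proposition 1 (Lower bounds).** *Let $3\le\tau\le\nu$, and fix any profile $\delta$. Set $r=\nu$ for MiniBatch-SFL and $r=\tau$ for FedAvg. For each algorithm there are losses satisfying Assumptions 1–2, and an initial model with $\|w^0-w^*\|\le\operatorname{rms}(\delta)$, such that for every schedule and every $T$,*

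$$\|w_s^T-w_s^*\|^2\ \ge\ e^{-20T/\tau}\|w_s^0-w_s^*\|^2\ \ge\ e^{-20T/\tau}\frac{\Delta_r^2}{2400\,\tau}.$$

*The losses differ only by linear functions of $w_c$.*

The instance does not depend on the schedule. The bound therefore also covers rates chosen adaptively with full knowledge of the losses.

**Proposition 2 (Upper bounds).** *Let Assumptions 1–2 hold and $\|w^0-w^*\|\le B$. Use common rates, with a first round of length $s_1$ and with round $t\ge2$ of length $2/(t-1)$. For $T\le\kappa$:*

1. *MiniBatch-SFL satisfies $\|w^T-w^*\|\le e^{-s_1}B+48\Delta_\kappa/\sqrt T$.*
2. *FedAvg satisfies $\|w^T-w^*\|\le e^{-s_1}B+4\Delta_T/\sqrt T$.*

*Moreover, with other lengths after the first round, FedAvg attains $F(w^T)-F(w^*)\le B^2/(2s_1)+18\Delta_1^2$ at $T=\lceil\log_2\kappa\rceil+2$.*

Fix $B\ge\operatorname{rms}(\delta)/\mu$. For either algorithm, define
$$\mathcal E(T)=\inf_{\text{schedules}}\ \sup_{\text{instances}}\ \|w^T-w^*\|^2.$$
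The supremum is over all dimensions, all losses satisfying Assumptions 1–2, and all initial models within distance $B$ of $w^*$.

**Theorem 1.** *For $N\ge2$, $\kappa\ge19$, $1\le T\le\kappa$ and every profile $\delta$,*

$$\mathcal E_{\text{MiniBatch-SFL}}(T)=\Theta\!\left(\frac{\Delta_\kappa^2}{\mu^2T}\right),\qquad \mathcal E_{\text{FedAvg}}(T)=\Theta\!\left(\frac{\Delta_T^2}{\mu^2T}\right),$$

*with universal constants. The same holds if only the server-side error is counted.*

*Proof.* For the upper bounds, let $s_1\to\infty$ in Proposition 2. For the lower bounds, use Proposition 1 with $\tau=\max\{3,\min\{T,\nu\}\}$. Since $\nu\ge\max\{3,\kappa/7\}$, we have $T/7\le\tau\le3T$, $\Delta_\nu^2\ge\Delta_\kappa^2/7$ and $\Delta_\tau^2\ge\Delta_T^2/7$. ∎

**This settles Q1 for $T\le\kappa$.** When all divergences equal $\delta_0$, both errors are $\Theta(\delta_0^2/(\mu^2T))$. No amount of local work then improves the $1/T$ dependence, even on the server side. For unequal divergences, MiniBatch-SFL is never better than FedAvg by more than a constant in this worst-case sense. By (2), it is worse by a factor $\Theta(\kappa/T)$ when a fraction $\rho\le1/\kappa$ of the clients is atypical.

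The range $T\le\kappa$ is where local steps matter for exact gradients. Beyond it, one step of size $1/S$ per round already shrinks the error by a constant factor every $\kappa$ rounds.

*Remark 1 (Noise).* Theorem 1 also holds for the expected squared error when the instances may have conditionally unbiased gradient noise of variance at most $\sigma^2$. The lower bounds use the noiseless case. For the upper bounds, lifted gradient steps and averaging are nonexpansive. The noisy run therefore stays within mean-square distance $\sigma^2\sum_i\eta_i^2$ of the exact run. This tends to zero as each round is divided into more steps.

*Remark 2 (The server-side bound of [1]).* With $K$ steps per round, $\gamma=\max\{8\kappa-1,K\}$ and rates $2/(\gamma+i)$, Proposition 1 of [1] asserts
$$\mathbb E\|w_s^T-w_s^*\|^2\le\frac{8R^2/N^2+(\gamma+1)\|w_s^0-w_s^*\|^2}{\gamma+TK}.$$
This fails if $R$ is read as a bound on the gradients along the run. Take our instance with $T=2$, $\tau=40$ and $\delta\ne0$. Since $\Phi$ does not increase within a round, $R$ stays bounded as $K\to\infty$. The right side then tends to $\frac13\|w_s^0-w_s^*\|^2$, while the left side is at least $e^{-1}\|w_s^0-w_s^*\|^2$.

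## V. Performance Comparison

### A. Cut Layer and Learning Rates: Answering Q2

**Corollary 1.** *Let $\kappa\ge19$ and $\delta=(\delta_0,0,\dots,0)$ with $\delta_0>0$. Put $\epsilon=\delta_0/(\mu N)$.*

1. *On every instance satisfying Assumptions 1–2, FedAvg with enough local steps attains $\|w-w^*\|\le5\epsilon$ in one round. It attains $F(w)-F(w^*)\le19\mu\epsilon^2$ in $\lceil\log_2\kappa\rceil+2$ rounds.*
2. *For every number of layers $L\ge2$, there is one such instance on which MiniBatch-SFL attains neither target within $c\min\{\kappa,N\}$ rounds, for any cut $1\le L_c<L$ and any schedule. Here $c>0$ is universal.*

*Proof.* Part 1 is Proposition 2, since $\Delta_1=\epsilon$.

For part 2, let $T_0=\lfloor c\min\{\kappa,N\}\rfloor$. We may assume $T_0\ge1$. Apply Proposition 1 with $\tau=3T_0$, which is at most $\nu$ for small $c$. By (2), $\Delta_\nu^2=\epsilon^2\min\{\nu,N\}$. Hence, for small enough $c$, we have $\|w_s^T-w_s^*\|\ge7\epsilon$ for all $T\le T_0$. Strong convexity then gives a loss gap above $24\epsilon^2$.

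Place the client-side coordinates of this instance in layer 1 and its server-side coordinates in layer $L$. Give every other layer the loss $\frac12\|\cdot\|^2$ and initialize it at zero. All cuts now produce the same run. ∎

### B. Performance under IID Data: Answering Q3

Suppose that each client holds $D$ independent samples from one common distribution. Let each sample loss $\ell(\cdot;z)$ satisfy Assumption 1, and assume
$$\|\nabla\ell(w;z)-\nabla\ell(w;z')\|\le G\quad\text{for all }w,z,z'.$$
Let $\mathcal R$ be the population risk, assumed finite, and let $F$ be the training loss. The generalization gap is $\mathbb E[\mathcal R(w^T)-F(w^T)]$.

The initialization and schedule are fixed in advance. Mini-batches have a fixed size, are chosen independently of the data, and contain each local index with equal probability.

**Theorem 2.** *In this setting, use common rates and let $\kappa\ge3$.*

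1. *For every schedule, FedAvg and MiniBatch SGD have generalization gap at most $\frac{G^2}{2\mu ND}$. MiniBatch-SFL has gap at most*
$$\frac{G^2}{2\mu ND}\min\{\sqrt N,\sqrt{2+\kappa/2}\}.$$
2. *Let $k=\min\{N,\kappa-2\}$. There are a loss and a distribution for which the following holds with zero initialization, full batches, rate $1/S$, any $T\ge1$ and sufficiently many steps per round. FedAvg and MiniBatch SGD, run for the same total number of steps, output the same model, with expected excess risk at most $\frac{G^2}{4\mu ND}$. MiniBatch-SFL has*
$$\text{generalization gap}\ \ge\ \frac{\sqrt k\,G^2}{13\mu ND},\qquad \mathbb E\,\mathcal R(w^T)-\min\mathcal R\ \ge\ \frac{k\,G^2}{73\mu ND}.$$

For $\kappa\ge N+2$, the last bound is $G^2/(73\mu D)$, the order that one client achieves alone. IID sampling does not prevent this, because in high dimension every client is atypical in the directions of its own samples.

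## VI. Conclusion

For smooth, strongly convex losses and rates at most $1/S$, we determined the tuned worst-case parameter error of MiniBatch-SFL and FedAvg over the first $\kappa$ rounds. The shared server amplifies the influence of individual clients. This can cost $\Omega(\min\{\kappa,N\})$ rounds, and a factor of order $\sqrt{\min\{\kappa,N\}}$ in the generalization gap. These are worst-case results with unoptimized constants. They do not contradict the gains reported in [1] for neural networks.

Three questions remain. The first is whether the round lower bound extends to the sequential server of SFL-V2. The second is the tight rate when gradients are noisy and local steps are limited. The third is whether clipping each client's server-side gradient can restore the FedAvg rate.

## VII. Proof of Proposition 1

### A. Preliminaries

Order the clients so that $\delta_1\ge\dots\ge\delta_N$. Put $m=\lceil N/r\rceil$ and $k=N/m$. Since $r\ge3$ and $N\ge2$, we have $2\le k\le r$. Form consecutive groups $\mathcal G_1,\dots,\mathcal G_{\lfloor k\rfloor}$ of $m$ clients each, leaving fewer than $m$ clients ungrouped. Let $\bar\delta_j$ be the mean of $\delta$ on $\mathcal G_j$, and put $Q=\frac1k\sum_j\bar\delta_j^2$.

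**Lemma 2 (Grouping).** $\Delta_r^2/6\le Q\le\operatorname{rms}(\delta)^2$.

*Proof.* The upper bound is Jensen's inequality. If $m=1$, then $Q=\operatorname{rms}(\delta)^2\ge\Delta_r^2$.

Otherwise $N>r$, so $m\le2N/r$ and $r\le2k$. Let $a$ equal $\delta$ on $\mathcal G_1$ and zero elsewhere, and let $b=\delta-a$. Then $\sqrt r\operatorname{mean}(a)=\sqrt r\,\bar\delta_1/k\le\sqrt{2Q}$. Every entry after $\mathcal G_j$ is at most $\bar\delta_j$, so $\operatorname{rms}(b)^2\le Q$. Finally, $(1+\sqrt2)^2\le6$. ∎

### B. The Instance for MiniBatch-SFL

Each group receives its own block of three coordinates, with $x,u$ on the client side and $y$ on the server side. A client's loss is the sum of its losses over the blocks, so the blocks evolve independently.

Fix a group $\mathcal G$ with mean $\bar\delta$. Let $g_n=\delta_n\mathbf 1_{n\in\mathcal G}-\bar\delta/k$, so that $\sum_ng_n=0$. Client $n$'s loss on this block is

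$$\tfrac12(x^2+u^2+y^2)+\tfrac\nu2(u-y)^2+h(x,y)-g_nx,\tag{4}$$

where
$$h(x,y)=\tfrac12(\sqrt\tau x-\sqrt ky)_+^2+\tfrac12(-\sqrt\tau x-\sqrt ky)_+^2.$$

This loss is $1$-strongly convex, with smoothness at most $1+2\nu+2(\tau+k)\le1+6\nu=\kappa$. Each client belongs to at most one group, so Assumption 2 holds. The minimizer of $F$ is $0$.

Initialize the block at $x=0$ and
$$u=y=\ell_0:=\frac{\bar\delta}{20\sqrt{k\tau}}.$$
Summing over blocks gives $\|w_s^0\|^2=Q/(400\tau)$ and $\|w^0\|^2=Q/(200\tau)$. Lemma 2 now gives both claims about the initial model. It remains to show that $y\ge e^{-10T/\tau}\ell_0$ after $T$ rounds.

For $y\ge0$, put $\phi(x,y)=(\sqrt\tau|x|-\sqrt ky)_+$. Then $\partial_xh=\sqrt\tau\operatorname{sign}(x)\phi$ and $\partial_yh=-\sqrt k\phi$.

Since $m\le N/2$, we can pair each $n\in\mathcal G$ with a distinct client $n'\notin\mathcal G$. For $y_n,y_{n'}\ge0$,

$$\phi(x_n,y_n)+\phi(x_{n'},y_{n'})\ge\sqrt\tau(x_n-x_{n'})-\sqrt k(y_n+y_{n'}).\tag{5}$$

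### C. One Round of MiniBatch-SFL

All clients hold the same $u$ at all times. A step gives

$$u^+=u-\eta_c\big((1+\nu)u-\nu y\big),\qquad y^+=y-\eta_s\big((1+\nu)y-\nu u-\Psi\big),\tag{6}$$

where $\Psi=\frac{\sqrt k}N\sum_n\phi(x_n,y)\ge0$. Every rate is at most $1/\kappa\le1/(3+\nu)$. So $u$ and $y$ stay nonnegative, and their coefficients in the bounds below are nonnegative.

We prove the following claim, which gives the result by induction over rounds.

*Claim. If $\min\{u,y\}\ge\ell$ at the start of a round, where $0\le\ell\le\ell_0$, then $\min\{u,y\}\ge e^{-10/\tau}\ell$ throughout that round.*

Let $\sigma$ be the sum of the client rates already used in the round. Call a step *early* if it starts with $\sigma<1/\tau$, and *late* otherwise. Put $\theta=1+1/\nu$.

**Early steps.** Suppose that $u\ge\lambda$ and $y\ge\lambda/\theta$ for some $\lambda\ge0$. Then (6) and $\Psi\ge0$ give
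$$y^+\ge\lambda/\theta,\qquad u^+\ge\Big(1-\eta_c\frac{2\nu+1}{\nu+1}\Big)\lambda\ge e^{-4\eta_c}\lambda.$$
The early client rates sum to at most $1/\tau+1/\kappa\le2/\tau$. Starting from $\lambda=\ell$, we conclude that both $u$ and $y$ stay at least $\theta\ell'$ through the early steps, where
$$\ell'=e^{-8/\tau}\theta^{-2}\ell\ge e^{-10/\tau}\ell.$$

**The force in late steps.** For $n\in\mathcal G$, let $d_n=x_n-x_{n'}$, which is zero at the start of the round. Both clients see the same $y$, and the map $x\mapsto x+\partial_xh(x,y)$ has slopes in $[1,1+\tau]$. So $d_n$ stays nonnegative, and
$$d_n^+\ge(1-\eta_c(1+\tau))d_n+\eta_c\delta_n.$$
At the start of any late step, this gives
$$d_n\ge\frac{\delta_n}{1+\tau}\big(1-e^{-(1+\tau)\sigma}\big)\ge\frac{\delta_n}{4\tau}.$$
Summing (5) over the $N/k$ pairs yields

$$\Psi\ge\frac{\bar\delta}{4\sqrt{k\tau}}-2y=5\ell_0-2y.\tag{7}$$

**Late steps.** The inequalities $u\ge\ell'$ and $y\ge\theta\ell'$ hold when the late steps begin. We check that they are preserved. Since $\nu\theta=1+\nu$, (6) gives $u^+\ge\ell'$. By (6) and (7),
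$$y^+\ge(1-\eta_s(3+\nu))y+\eta_s(\nu u+5\ell_0)\ge\theta\ell'+\eta_s\big(5\ell_0-(4+3/\nu)\ell'\big)\ge\theta\ell'.$$
The last step uses $\nu\ge3$ and $\ell'\le\ell_0$. Averaging changes neither $u$ nor $y$, so the claim follows.

### D. One Round of FedAvg

Now $r=\tau$, so $k\le\tau$. Delete the coordinate $u$ and the term $\frac\nu2(u-y)^2$ from (4). The assumptions and the bounds on the initial model still hold.

Suppose that a round starts from a common value $y_0\ge\ell$, where $0\le\ell\le\ell_0$. Let $\pi$ be the product of the factors $1-\eta$ used so far in the round. Define $I_n=0$ at the start and $I_n^+=(1-\eta)I_n+\eta\phi(x_n,y_n)$. Induction gives
$$y_n=\pi y_0+\sqrt kI_n\ge0$$
for every client and, for $n\in\mathcal G$,
$$x_n-x_{n'}\ge(1-\pi)\delta_n-\sqrt\tau(I_n+I_{n'}).$$

Let $J\ge0$ be the mean of $I_n+I_{n'}$ over $n\in\mathcal G$. Put $\Lambda=1+\tau+k\le\kappa$ and $q=1/(\tau+k)\le1/5$. By (5),
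$$J^+\ge(1-\eta\Lambda)J+\eta\big(\sqrt\tau\bar\delta(1-\pi)-2\sqrt k\pi y_0\big).$$
The quantity
$$\sqrt\tau\bar\delta/\Lambda-q\big(\sqrt\tau\bar\delta+2\sqrt ky_0\big)\pi$$
satisfies this recursion with equality and is nonpositive at the start. It is therefore a lower bound on $J$.

Let $\beta=\sqrt\tau\bar\delta/(\Lambda\sqrt k)$. Since $\Lambda\le3\tau$, we have $\beta\ge\ell_0$. The average $\bar y$ of all the $y_n$ satisfies
$$\bar y\ge\pi y_0+J/\sqrt k\ge\big(1-(1+q)\pi\big)\beta+(1-2q)\pi y_0.$$
If $(1+q)\pi\le1$, this is at least $(1-3q)\ell$. Otherwise $\bar y\ge\pi y_0\ge(1-q)\ell$. In both cases $\bar y\ge e^{-6q}\ell\ge e^{-10/\tau}\ell$. Induction over rounds completes the proof of Proposition 1. ∎

## VIII. Proof of Proposition 2

### A. Preliminaries

Consider gradient descent on a convex, $\kappa$-smooth function $\Phi$, with rates at most $1/\kappa$. The descent lemma shows that $\Phi$ never increases. Together with convexity, it gives
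$$\|W^+-U\|^2+2\eta(\Phi(W^+)-\Phi(U))\le\|W-U\|^2$$
for every $U$. Summing over $K$ steps of total length $s$ yields the standard inequality

$$\|W^K-U\|^2+2s\big(\Phi(W^K)-\Phi(U)\big)\le\|W^0-U\|^2.\tag{8}$$

**Lemma 3 (Drift in one round).** *Let Assumption 1 hold, and put $\zeta^2=\frac1N\sum_n\|\nabla f_n(w^*)\|^2$. For either algorithm, a round of length $s$ with common rates satisfies*
$$\|w_+-w^*\|^2\le\frac{\|w-w^*\|^2}{1+s}+\Big(\frac s{1+s}\Big)^2\zeta^2.$$

*Proof.* Apply (8) on $V$ with $U=(w^*,\dots,w^*)$. Write $W^K=(w_+,\dots,w_+)+X$. Both $X$ and $\nabla\Phi(U)$ are orthogonal to constant tuples. Strong convexity therefore gives
$$\Phi(W^K)-\Phi(U)\ge-\zeta\|X\|+\tfrac12\|W^K-U\|^2.$$
It follows that
$$(1+s)\big(\|w_+-w^*\|^2+\|X\|^2\big)-2s\zeta\|X\|\le\|w-w^*\|^2.$$
Minimizing the left side over $\|X\|$ proves the lemma. ∎

### B. Parameter Error

Take any decomposition $\delta=a+b$ with $a,b\ge0$. By (1), we can write $\nabla f_n(w^*)=\alpha_n+\beta_n$ with
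$$\|\alpha_n\|\le a_n+\operatorname{mean}(a),\qquad \|\beta_n\|\le b_n+\operatorname{mean}(b).$$
The means of $\alpha$ and $\beta$ cancel, so we may center both families without changing their sum. After centering,
$$\varepsilon:=\frac1N\sum_n\|\alpha_n\|\le4\operatorname{mean}(a),\qquad \zeta:=\Big(\frac1N\sum_n\|\beta_n\|^2\Big)^{1/2}\le2\operatorname{rms}(b).$$

Let $\tilde w^t$ be the run on the losses $f_n-\langle\alpha_n,\cdot\rangle$, started at $w^*$. These losses have the same average $F$. Put $r_t=\|\tilde w^t-w^*\|$ and $d_t=\|w^t-\tilde w^t\|$.

Lemma 3 gives $r_1\le\zeta$ and, for $t\ge2$,
$$t(t+1)r_t^2\le(t-1)t\,r_{t-1}^2+4\zeta^2.$$
Hence $r_T\le2\zeta/\sqrt T\le4\operatorname{rms}(b)/\sqrt T$.

We bound $d_t$ using Lemma 1 with $e_n^i=\alpha_n$. For FedAvg, it gives $d_T\le e^{-s_1}B+\varepsilon$.

For MiniBatch-SFL, round $t\le\kappa$ has
$$1-\pi\le\min\{s_t,1\}\le3/t,\qquad A\le\sqrt{2+3\kappa/(2t)}\le2\sqrt{\kappa/t}.$$
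For $t\ge2$ it also has $\pi\le1/(1+s_t)=(t-1)/(t+1)$. Thus $2d_1\le2e^{-s_1}B+12\sqrt\kappa\,\varepsilon$, and for $t\ge2$,
$$t(t+1)d_t\le(t-1)t\,d_{t-1}+12\sqrt{\kappa t}\,\varepsilon.$$
Summing gives $d_T\le e^{-s_1}B+12\sqrt{\kappa/T}\,\varepsilon$.

In each case, add the bounds on $r_T$ and $d_T$ and minimize over $a,b$. This proves parts 1 and 2.

### C. Loss of FedAvg

Let $T=\lceil\log_2\kappa\rceil+2$. In round $t\ge2$, take $2^{T-t}$ steps of size $1/\kappa$. Then $1\le s_2<2$, and each later round is half as long as the previous one.

Let $v^t$ be the result of gradient descent on $F$ from $w^{t-1}$, using the rates of round $t$. Apply Lemma 1 with all losses equal to $F$ and with perturbations $\nabla f_n-\nabla F$. By (1),
$$\|w^t-v^t\|\le2\Delta_1\min\{s_t,1\}.$$

Inequality (8), applied to $F$, gives $F(v^1)-F(w^*)\le B^2/(2s_1)$ and, for $t\ge2$,
$$F(v^t)-F(v^{t-1})\le\frac{\|w^{t-1}-v^{t-1}\|^2}{2s_t}.$$
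The right side is at most $2\Delta_1^2$ for $t=2$, and at most $4\Delta_1^2s_{t-1}$ for $t\ge3$. These terms sum to at most $18\Delta_1^2$. The last round has one step, so $w^T=v^T$. ∎

## IX. Proof of Theorem 2

### A. Upper Bounds

Replace one training sample $z$ by an independent copy $z'$. Let $w$ and $w'$ be the two outputs, computed with the same mini-batch indices. In each step, only one client's gradient is perturbed, by a vector of expected norm at most $G/D$. Lemma 1 and induction over rounds give
$$\mathbb E\|w-w'\|\le\frac{\bar AG}{ND},$$
where $\bar A=1$ for FedAvg and MiniBatch SGD, and $\bar A=\min\{\sqrt N,\sqrt{2+\kappa/2}\}$ for MiniBatch-SFL.

The function $\psi=\ell(\cdot;z)-\ell(\cdot;z')$ is $G$-Lipschitz. Exchanging $z$ and $z'$ shows that
$$\mathbb E[\ell(w;z')-\ell(w;z)]=\tfrac12\mathbb E[\psi(w')-\psi(w)]\le\tfrac G2\,\mathbb E\|w-w'\|.$$
Averaging over the $ND$ samples proves part 1.

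### B. The Example

Let $w_c=x$ and $w_s=y$ lie in $\mathbb R^d$. Let $z$ be uniform on $\{1,\dots,d\}$, and put $g_z=\frac G2(e_z,e_z)$, where $e_z$ is a standard basis vector. Define
$$\ell(w;z)=\tfrac12\|w\|^2+\tfrac12\sum_j(x_j-\sqrt ky_j)_+^2-\langle g_z,w\rangle.$$
This loss is $1$-strongly convex and $(k+2)$-smooth, and $\|g_z-g_{z'}\|\le G$.

Let $\bar g$ and $\hat g$ be the population and sample means of $g_z$. The hinge term and its gradient vanish on the cone $\{x=y\ge0\}$. Therefore $\bar g$ minimizes $\mathcal R$, and

$$\mathcal R(w)-\min\mathcal R\ge\tfrac12\|w-\bar g\|^2,\qquad \mathcal R(w)-F(w)=\langle\hat g-\bar g,w\rangle.\tag{9}$$

The first relation is an equality on the cone. Also, $\|\bar g\|=G/\sqrt{2d}$.

**FedAvg and MiniBatch SGD.** All iterates stay in the cone, where the updates are affine with the same linear part. The two algorithms thus have the same averaged iterates, which converge to $\hat g$. We have
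$$\mathbb E\|\hat g-\bar g\|^2=\Big(1-\frac1d\Big)\frac{G^2}{2ND}.$$
By (9), this proves their excess risk bound. It also shows that their bound in part 1 is sharp.

**MiniBatch-SFL.** As the number of steps per round grows, the end of each round converges to the minimizer of $\Phi$ on $V$. For fixed $d$ there are finitely many datasets, so it suffices to analyze this limit.

Suppose that all $ND$ samples are distinct. This has probability tending to $1$ as $d\to\infty$. The minimization separates over coordinates, and unsampled coordinates are zero.

Fix a sampled coordinate and put $\gamma=G/(2D)$. Set $x=0$ for every client except the owner of the sample. When $y\ge0$, this satisfies those clients' first-order conditions. The remaining conditions, for the owner's $x$ and the shared $y$, are
$$x=\gamma-\phi,\qquad Ny=\gamma+\sqrt k\,\phi,\qquad \phi=(x-\sqrt ky)_+.$$
They are solved by
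$$\phi=\gamma\,\frac{1-\sqrt k/N}{2+k/N}\in[0,\gamma],\qquad y=\frac\gamma N\cdot\frac{2+\sqrt k}{2+k/N}\ge\frac{\gamma\sqrt k}{3N}.$$
By strong convexity, this is the minimizer.

All sampled coordinates take the same nonnegative values after averaging. Hence
$$\mathcal R(w)-F(w)\ge\Big(1-\frac{ND}d\Big)\frac{\sqrt k\,G^2}{12ND},\qquad \tfrac12\|w\|^2\ge\frac{kG^2}{72ND}.$$

On every other dataset, strong convexity gives $\|w\|\le\|\nabla\Phi(0)\|\le G$. So the gap is at least $-G^2$ there, and the excess risk is nonnegative. Since $\bar g\to0$, the bounds in part 2 follow from (9) by taking first $d$ and then the number of steps per round sufficiently large. ∎
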